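# The exact price of choosing a convolution smoother from its residuals alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a smoother can be chosen by looking only at its residuals, in equispaced regression with i.i.d. errors having a fourth moment. The candidates are symmetric convolution smoothers of norm at most one that satisfy a regularity condition met by the usual kernel smoothers. The regression function is arbitrary, provided that the best average squared error tends to zero more slowly than $(\log n)^2/n$. An explicit function of the residual autocorrelations selects a smoother whose error is asymptotically at most $2+\sqrt2$ times the best one. No rule that sees only the residuals can guarantee a smaller factor. The exact factor is $3$ for positive semidefinite smoothers and $1+\sqrt2$ for ordered ones. For the local linear estimate with, for instance, the Epanechnikov kernel, nothing is lost if the regression function is fixed, its second derivative is square integrable and the errors have all moments. The same criterion is then almost surely asymptotically optimal.

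AMS Subject Classifications: Primary 62G08; secondary 62M15.

Key words and phrases: Nonparametric regression, residual autocorrelations, whiteness, bandwidth selection, oracle inequality, lower bound.

## 1 Introduction

Consider the fixed design model

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

with i.i.d. centred errors of unknown variance $\sigma^2$. We also write $m$ for the vector $(m(x_i))$. A linear smoother $S$ gives an estimate $SY$ and a residual vector $r=Y-SY$. If the matrices $S$ are known, cross-validation and $C_p$ choose among them with no asymptotic loss under broad conditions: see Rice (1984), Härdle and Marron (1985), Li (1987) and Kneip (1994).

Another principle is to keep the fit whose residuals look most like white noise. Braun and Rousson (2000) proposed minimizing the Box–Pierce statistic of the residuals. Brunel-Piccinini and Larramendy-Valverde (2004), whose paper is our starting point, stated an optimality theorem for the absolute lag-one autocovariance of leave-one-out residuals, and asked for a theory of the general procedure. Their proof subtracts $n^{-1}\sum\varepsilon_i\varepsilon_{i+1}$ inside the absolute value. This can change the minimizer, so we do not use their theorem.

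The same principle is common in imaging and inverse problems, where its support is largely empirical (Hansen, Kilmer and Kjeldsen, 2006; Almeida and Figueiredo, 2013; Lanza, Pragliola and Sgallari, 2020; Pragliola et al., 2021). More is known about rules that compare the size of the residuals with $\sigma$. Multiresolution conditions give rates up to logarithms (Davies and Kovac, 2001). The discrepancy principle satisfies oracle inequalities with a remainder of order $n^{-1/2}$ (Blanchard, Hoffmann and Reiß, 2018). Weighting the residuals reduces that remainder and gives oracle bounds up to unspecified constants (Stankewitz, 2020). We know of no earlier result on the best constant that residuals alone can achieve.

We find this constant for regular convolution smoothers. It is $2+\sqrt2$, and a scale-free function of the autocorrelations of the ordinary residuals attains it. The lower bound applies to every rule that sees the residual vectors but not the data or the smoothers, and so to every measure of whiteness. We also find the constants for two subclasses. The lower bounds use regression functions that vary with $n$ and specially built smoothers. In the setting of the 2004 paper, with a fixed twice differentiable function and a boundary correction, our criterion attains the optimality sought there.

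Several ingredients are borrowed. The frequency bands are weakly geometric blocks as in Cavalier and Tsybakov (2001). Square roots of spectra appear in the transport distance between Gaussian processes (Gray, Neuhoff and Shields, 1975) and in least squares whitening (Eldar and Oppenheim, 2003). An analogous question on the best selection constant has been settled for densities in total variation (Bousquet, Kane and Moran, 2019).

Section 2 defines the rule. Section 3 states the results and proves the upper bounds. Section 4 proves the lower bounds, and Appendix A contains technical lemmas.

## 2 The selection rule

Put $\delta=1/\log n$. Cut the frequencies $\{0,\dots,\lfloor n/2\rfloor\}$ into consecutive bands

$$B_j=\{f: f_j\le f\le(1+\delta)f_j\},\qquad j=1,\dots,J,$$

where $f_1=0$ and $f_{j+1}=1+\max B_j$. Then $J=O(\log^2n)$. Let $P_j$ be the orthogonal projector of $\mathbb R^n$ onto the span of the vectors $(\cos2\pi fx_i)_i$ and $(\sin2\pi fx_i)_i$, $f\in B_j$, and let $b_j$ be its rank. For $r\neq0$ define $s_j(r)\ge0$ by

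$$s_j(r)^2=\frac{n\|P_jr\|^2}{b_j\|r\|^2}.$$

If $\hat\gamma_k=n^{-1}\sum_ir_ir_{i+k}$, with indices modulo $n$, then $s_j^2$ is the band average of $\sum_{k=0}^{n-1}(\hat\gamma_k/\hat\gamma_0)\cos(2\pi kf/n)$. It therefore depends only on the residual autocorrelations. For $c>1$ the criterion is

$$W_c(r)=2-\frac2n\sum_{j=1}^Jb_j\min\{s_j(r),c\},\qquad W_c(0)=2. \tag{1}$$

Given a finite family $\mathcal S$ of smoothers, the rule is:

$$\textit{take any }\hat S\in\mathcal S\textit{ that minimizes }W_c(Y-SY). \tag{2}$$

The main choice of $c$ is $c_*=(1+\sqrt2)/2$. Since $\sum b_js_j^2=\sum b_j=n$, we have

$$nW_c(r)=\sum_jb_j\Phi_c(s_j),\qquad \Phi_c(s)=s^2+1-2\min(s,c)=(s-1)^2+2(s-c)_+ . \tag{3}$$

The reason for the square root is as follows. On a band without signal, a smoother with gain $g$ gives $s\approx1-g$ and has variance $\sigma^2g^2\approx\sigma^2(s-1)^2$ per coordinate. On a band with a large bias, the squared bias is about $\sigma^2s^2$ per coordinate. So $\Phi_c$ gives both errors their correct weight. The remaining difficulty is that bias can fill the gap which smoothing leaves in the residual spectrum. The cap $c$ limits the resulting loss.

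Accuracy is measured by the average squared error

$$d_A(S)=\frac1n\|SY-m\|^2=\frac1n\|r-\varepsilon\|^2,\qquad d^\star=\min_{S\in\mathcal S}d_A(S).$$

A *residual rule* is a sequence of measurable maps which receive the list $(Y-S_1Y,\dots,Y-S_MY)$ and return an index. It is given neither $Y$ nor the matrices $S_i$. Minimizing any function of $r$, as in (2), is a residual rule.

## 3 Optimality of the residual criterion

### 3.1 Notations and Assumptions

**(A₁)** The errors are i.i.d. with a fixed law of mean zero, variance $\sigma^2>0$ and finite fourth moment.

A *convolution smoother* is a symmetric circulant matrix $S$ with eigenvalues in $[-1,1]$. Let $u_j^-\le u_j^+$ be the extreme eigenvalues of $I-S$ on the range of $P_j$. Put $\omega_j=1-u_j^-/u_j^+$, with $\omega_j=0$ if $u_j^+=0$. We call $S$ *$\eta$-regular* if

$$\sum_jb_j\omega_j^2\le\eta^2\operatorname{tr}S^2\qquad\text{and}\qquad(\operatorname{tr}S)^2\le\eta^2\,n\operatorname{tr}S^2. \tag{4}$$

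The first condition says that the transfer function varies little within most bands. The second is familiar from generalized cross-validation.

**(A₂)** $\mathcal S=\mathcal S_n$ is a finite family, of any size, of $\eta_n$-regular convolution smoothers, and $\eta_n\to0$.

**(A₃)** $d^\star\to0$ and $nd^\star/\log^2n\to\infty$ in probability. The vector $m$ is otherwise arbitrary and may change with $n$.

The last two assumptions concern kernel estimates and are not used in Theorems 1 and 2.

**(A₄)** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$, supported on $[-1,1]$, with $K(0)>0$. We put $\hat K(t)=\int K(x)\cos(2\pi tx)\,dx$.

**(A₅)** The errors have moments of all orders. The function $m$ is fixed, $m'$ is absolutely continuous and $m''\in L^2[0,1]$. The bandwidth ranges over a set $H_n\subset[n^{-1+\alpha},n^{-\alpha}]$, with $0<\alpha<1/2$, whose size grows at most polynomially.

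Let $S_h$ be the circular kernel smoother with weights $w_l=K(l/nh)/\sum_kK(k/nh)$. By Lemma 4, families of such smoothers satisfy (A₂) if $h\le1/2$ and $n\min h\to\infty$. Let $L_h$ be the local linear smoother with kernel $K$. Its rows with $h\le x_i\le1-h$ are those of $S_h$. It is thus a boundary-corrected form of the normalized Priestley–Chao (1972) estimate.

Put $\tau_j=\|P_jm\|$, and let $\zeta_j=\langle\varepsilon,P_jm\rangle/\tau_j$, with $\zeta_j=0$ if $\tau_j=0$. Define

$$\nu_j=(\|P_j\varepsilon\|^2-\zeta_j^2)^{1/2},\qquad\Delta_j^2=\zeta_j^2+(\nu_j-\sigma\sqrt{b_j})^2,\qquad\Delta^2=\sum_j\Delta_j^2 .$$

The variable $\Delta$ does not depend on the smoothers. Under (A₁), $\mathbb E\Delta^2=O(\log^2n)$ uniformly in $m$, by Lemma 3. Finally,

$$d_\circ=\frac1n\sum_j\frac{\sigma^2b_j\tau_j^2}{\sigma^2b_j+\tau_j^2}$$

is the risk of the best filter that is constant on each band.

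### 3.2 Optimality results

**Theorem 1** *Let $c>1$. There are $\eta_0,C_0>0$, depending only on $c$, with the following property. Let $m\in\mathbb R^n$ and $0<\eta\le\eta_0$, and let $\mathcal S$ be a finite family of $\eta$-regular convolution smoothers. On the event $\{\Delta^2\le\eta^2n\sigma^2,\ d^\star\le\eta^2\sigma^2\}$, rule (2) satisfies the following bounds.*

*i — If $c\ge c_*$, then*

$$d_A(\hat S)^{1/2}\le(1+C_0\eta)\{(1+2c)\,d^\star\}^{1/2}+C_0\Delta/\sqrt n. \tag{5}$$

*ii — If all the smoothers are positive semidefinite, then (5) holds without the restriction $c\ge c_*$, and also*

$$d_A(\hat S)^{1/2}\le(1+C_0\eta)\{d^\star+2c\,d_\circ\}^{1/2}+C_0\Delta/\sqrt n. \tag{6}$$

The proof is deterministic, so the family may depend on the data. Note that $1+2c_*=2+\sqrt2$. Under (A₁–A₃), inequality (6) shows that nothing is lost with positive semidefinite smoothers when $d_\circ/d^\star\to0$ in probability.

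Define the *price* of a class of families as the infimum of the numbers $\kappa$ for which some residual rule satisfies

$$\mathbb P\{d_A(\hat S)\le\kappa\,d^\star\}\to1$$

along every sequence of problems that obeys (A₁–A₃) and has its families in the class.

**Theorem 2** *The price equals*

*i — $2+\sqrt2$ for arbitrary families of convolution smoothers, and rule (2) with $c=c_*$ attains it;*

*ii — $3$ for families of positive semidefinite convolution smoothers, and rule (2) approaches it as $c\downarrow1$;*

*iii — $1+\sqrt2$ for ordered families $S_1\ge\dots\ge S_M\ge0$ of convolution smoothers.*

*More precisely, for $\kappa$ below the price and any residual rule, there is such a sequence with $\mathcal N(0,1)$ errors and $\liminf\mathbb P\{d_A(\hat S)>\kappa d^\star\}\ge1/2$. This remains true if the rule is randomized and knows the law of the errors.*

The upper bound in iii uses a different rule, given in the proof, which compares the residual vectors with one another.

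**Theorem 3** *Assume (A₁), (A₄), (A₅) and $\inf\hat K>1-c$. Then*

$$\max_{h\in H_n}\left|\frac{\sigma^2W_c(Y-L_hY)}{d_A(L_h)}-1\right|\to0\quad a.s.$$

*Consequently any minimizer $\hat h$ of $W_c(Y-L_hY)$ over $H_n$ is asymptotically optimal in the sense of Shibata (1981):*

$$\frac{d_A(L_{\hat h})}{\min_{h\in H_n}d_A(L_h)}\to1\quad a.s.$$

With $c=2$, every kernel in (A₄) satisfies the condition on $\hat K$. With $c=c_*$ it reads $\inf\hat K>-0.207\ldots$, which holds for the Epanechnikov kernel ($\inf\hat K\approx-0.086$).

From now on we rescale so that $\sigma=1$. For $x\ge0$ and $0\le a\le1$, put

$$\rho(x,a)=x^2+1-2ax=(x-a)^2+1-a^2 .$$

Let $a_j=(1+\tau_j^2/b_j)^{-1/2}$ and $A=\sum b_j(1-a_j)$. Then $A\le\sum b_j(1-a_j^2)=nd_\circ$.

Given a convolution smoother with residual $r$, choose $u_j\in[u_j^-,u_j^+]$ such that $\|P_jr\|=u_j\|P_jY\|$, taking $u_j=u_j^+$ if $P_jY=0$. Put $v_j=u_j/a_j$, and define two vectors of $\mathbb R^J$ and a scalar by

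$$p=(\|P_jr\|)_j,\qquad q=(\sqrt{b_j}\,v_j)_j,\qquad\theta=\sqrt n/\|q\|.$$

The idealized loss, its normalized version and the idealized criterion are

$$R=\sum_jb_j\rho(v_j,a_j)=\sum_j\{u_j^2\tau_j^2+b_j(1-u_j)^2\},$$

$$R'=\sum_jb_j\rho(\theta v_j,a_j),\qquad F^2=\sum_jb_j\Phi_c(\theta v_j).$$

Since $\rho(x,a)\ge1-a^2$, we have $R\ge nd_\circ$.

**Lemma 1** *Let $S$ be $\eta$-regular with $\eta\le1/12$, and suppose that $\Delta\le\eta\sqrt n$. Then*

*i — $|\sqrt{nd_A(S)}-\sqrt R|\le4\eta\sqrt R+3\Delta$, and $\sum b_j(1-u_j)^2=(1+O(\eta))\operatorname{tr}S^2$;*

*ii — $\|p-q\|\le2\Delta$, $\ |\|q\|-\sqrt n|\le R/\sqrt n+12\eta\sqrt R$, and $\theta\le1/(1-3\eta)$;*

*iii — $R'/n=2-2(1+z)^{-1/2}$ for some $z\ge0$ with $z=(1+O(\eta))R/n$;*

*iv — $r\ne0$ and $|\sqrt{nW_c(r)}-F|\le8c\Delta/(c-1)$.*

*The constants in $O(\eta)$ are absolute.*

**Lemma 2** *Let $x\ge0$, $0\le a\le1$ and $c>1$.*

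*i — $\rho(x,a)\le\Phi_c(x)+2c(1-a)$.*

*ii — If $ax\le c$, then $\Phi_c(x)\le\rho(x,a)$.*

*iii — If $c\ge c_*$, then $\Phi_c(x)+2c(1-a)\le(1+2c)\rho(x,a)$.*

*iv — $\sqrt{\Phi_c}$ is Lipschitz with constant $c/(c-1)$. For nonzero $r,\tilde r\in\mathbb R^n$,*

$$\big|\sqrt{W_c(r)}-\sqrt{W_c(\tilde r)}\big|\le\frac{2c}{c-1}\,\frac{\|r-\tilde r\|}{\|\tilde r\|}.$$

**Proof of Theorem 1:** A hat marks quantities attached to $\hat S$, and a star marks those attached to a minimizer of $d_A$. Constants $C$ depend only on $c$. Lemma 1 i gives $R^\star\le C\eta^2n$. Since $2-2(1+z)^{-1/2}\le z$, Lemma 1 iii gives $R'^\star\le(1+C\eta)R^\star$.

By (2) and Lemma 1 iv, $\hat F\le F^\star+C\Delta$. The number $A$ is the same for all smoothers, so Lemma 2 i yields

$$(\hat R')^{1/2}\le(\hat F^2+2cA)^{1/2}\le\{(F^\star)^2+2cA\}^{1/2}+C\Delta. \tag{7}$$

In case i, Lemma 2 iii gives

$$(F^\star)^2+2cA\le(1+2c)R'^\star\le(1+C\eta)(1+2c)R^\star .$$

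In case ii, $a_j\theta v_j=\theta u_j\le1/(1-3\eta)\le c$ when $\eta_0$ is small. Lemma 2 ii then gives

$$(F^\star)^2+2cA\le(1+C\eta)(R^\star+2c\,nd_\circ)\le(1+C\eta)(1+2c)R^\star .$$

In both cases $\hat R'\le C\eta^2n$. If $y=2-2(1+z)^{-1/2}\le1$, then $z=(1-y/2)^{-2}-1\le y(1+2y)$. Hence Lemma 1 iii gives $\hat R\le(1+C\eta)\hat R'$. Insert these bounds in (7), and use Lemma 1 i to replace $\hat R$ and $R^\star$ by $nd_A(\hat S)$ and $nd^\star$. This proves (5) and (6). □

**Proof of the upper bounds in Theorem 2:** By (A₃) and Lemma 3, $\Delta^2=o_P(nd^\star)$ and $d^\star=o_P(1)$. We may enlarge $\eta_n$, keeping $\eta_n\to0$, so that the event in Theorem 1 has probability tending to one. Parts i and ii follow from (5).

For iii, fix $c>1$ and write $\kappa_0=1+\sqrt2$. Let $\hat r$ be the residual chosen by (2) with the cap $c_*$, and put $\hat\sigma=\|\hat r\|/\sqrt n$. From the residuals $r^1,\dots,r^M$ compute

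$$y_j^i=\frac{\|P_jr^i\|}{\hat\sigma\sqrt{b_j}},\qquad\hat a_j=\min(1,c/y_j^M),\qquad V_i=\sum_jb_j\rho(y_j^i,\hat a_j),$$

where $c/0=\infty$. The rule selects *the least $i$ such that $V_i\le\kappa_0\min_kV_k$.*

Below, $o_P$ terms are uniform in $i$. By Lemma 1 i, $nd_A(S_i)=(1+o_P(1))R_i$, so it suffices to compare the $R_i$. Because the family is ordered, $v_j^i$ is nondecreasing in $i$ and $a_jv_j^i\le1$.

*Step 1: approximation of $V_i$.* Theorem 1 gives $\hat R=O_P(\min R_i)=o_P(n)$. Lemma 1 ii then gives $\sqrt n|\hat\sigma-1|=o_P(\min\sqrt{R_i})$. Since $\rho(x,a)\ge(x-1)^2$, we have $\|q^i\|\le\sqrt n+\sqrt{R_i}$. Therefore

$$\|p^i/\hat\sigma-q^i\|=o_P(\sqrt{R_i}). \tag{8}$$

Call band $j$ good if $\Delta_j\le\sqrt{b_j}(c-1)/(2c)$. The other bands have total dimension $O(\Delta^2)$. We have $y_j^i=\chi_jv_j^i$, where $\chi_j=a_j\|P_jY\|/(\hat\sigma\sqrt{b_j})$. By (11) below, $|\hat\sigma\chi_j-1|\le\Delta_j/\sqrt{b_j}$. So, with probability tending to one, $1/c\le\chi_j\le c$ on all good bands.

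Put $\bar a_j=\hat a_j$ on good bands and $\bar a_j=a_j$ on the others. On the event just described,

$$a_j\le\bar a_j\le1\quad\text{and}\quad\bar a_jv_j^i\le c^2\qquad\text{for all }i,j. \tag{9}$$

Let $\bar R_i=\sum b_j\rho(v_j^i,\bar a_j)$, so that $\bar R_i\le R_i$. The number $\sqrt{\rho(x,a)}$ is the distance from $(x,0)$ to $(a,\sqrt{1-a^2})$. It is thus 1-Lipschitz in $x$, and it changes by at most $\sqrt2$ when $a$ changes. With (8), this gives $|\sqrt{V_i}-\sqrt{\bar R_i}|=o_P(\sqrt{R_i})$. Hence $V_i=\bar R_i+o_P(R_i)$.

*Step 2: comparison.* Let $i$ be the selected index, $l$ a minimizer of $R_l$ and $k$ a minimizer of $V_k$. Then $i\le k$.

Suppose first that $i\le l$. The difference $R_i-\bar R_i=2\sum b_j(\bar a_j-a_j)v_j^i$ is nonnegative and nondecreasing in $i$. Since $V_i\le\kappa_0V_l$,

$$R_i\le\kappa_0\bar R_l+(R_l-\bar R_l)+o_P(R_i)\le\kappa_0R_l+o_P(R_i).$$

Suppose now that $l<i$, so that $V_k<V_l/\kappa_0$. Fix a band, drop its index, and put $w=1-a/\bar a\in[0,1]$. For every $x\ge0$,

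$$\rho(x,a)=\rho(x,\bar a)+2w\bar ax\ge w(1-\bar ax)^2+2w\bar ax\ge w .$$

Use the equality at $x=v^k$, together with (9), and the inequality at $x=v^l$. This gives

$$\rho(v^k,a)\le\rho(v^k,\bar a)+2c^2\rho(v^l,a).$$

The right side also bounds $\rho(v^l,a)$. By convexity it bounds $\rho(x,a)$ on all of $[v^l,v^k]$. Summing over the bands,

$$\max(R_i,R_k)\le\bar R_k+2c^2R_l\le(1/\kappa_0+2c^2)R_l+o_P(R_k).$$

Since $1/\kappa_0+2=\kappa_0$, both cases give $R_i/R_l\le\kappa_0+2(c^2-1)+o_P(1)$. As $c>1$ is arbitrary, the price is at most $\kappa_0$. □

**Proof of Theorem 3:** The local linear weights vanish beyond distance $h$, are $O(1/nh)$ uniformly, and reproduce affine functions (Tsybakov, 2009, Section 1.6). Thus $L_h-S_h$ has $O(nh)$ nonzero rows, each of squared norm $O(1/nh)$. Its Frobenius norm is therefore bounded.

Let $\Delta_{(0)}$ be the value of $\Delta$ for the zero mean vector. By Lemma 3, Markov's inequality and the Borel–Cantelli lemma, almost surely

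$$\Delta_{(0)}^2+\max_{h\in H_n}\|(L_h-S_h)\varepsilon\|^2=o(n^\alpha).$$

Fix a sample point where this holds. It suffices to prove the convergence along an arbitrary sequence $h=h_n\in H_n$. Put $Q=\|m''\|_2^2\,nh^4+1/h$, so that $n^\alpha\le Q=o(n)$.

Let $\beta=L_hm-m$, and let $\Pi$ be the projector onto the frequencies $f<\log n$. Each of these frequencies forms a band by itself. Introduce an auxiliary problem with the same errors and with

$$\tilde m=-\Pi\beta,\qquad\tilde S=S_h(I-\Pi),\qquad\tilde r=(I-\tilde S)(\tilde m+\varepsilon).$$

The true residual $r=Y-L_hY$ satisfies

$$\tilde r-r=(I-\Pi)\beta+(L_h-S_h)\varepsilon+S_h\Pi\varepsilon .$$

By Lemma 5 and the bound $\|\Pi\varepsilon\|\le\Delta_{(0)}+O(\sqrt{\log n})$,

$$\|r-\tilde r\|^2=o(Q). \tag{10}$$

From here on $\Delta,A,R,R',F$ refer to the auxiliary problem. Passing from $S_h$ to $\tilde S$ leaves the $\omega_j$ unchanged and alters the two traces by $O(\log n)=o(1/h)$. By Lemma 4, $\tilde S$ is $\eta$-regular with $\eta=C/\log n$. Since $\tilde m$ lies in the range of $\Pi$,

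$$A=O(\log n),\qquad\Delta^2\le2\Delta_{(0)}^2+O(\log n)=o(Q).$$

Lemmas 1 i, 4 and 5 give

$$R=\|\Pi\beta\|^2+(1+o(1))\operatorname{tr}\tilde S^2\asymp Q .$$

Hence, by Lemma 1, $\|\tilde r-\varepsilon\|^2\sim R\sim R'$ and $\|\tilde r\|\sim\sqrt n$.

By Lemma 4 and the condition on $\hat K$, the eigenvalues of $I-\tilde S$ are eventually at most some constant smaller than $c$. So $\theta u_j\le c$ for all $j$ when $n$ is large. Lemma 2 i–ii gives $R'-2cA\le F^2\le R'$, and Lemma 1 iv gives $nW_c(\tilde r)\sim R$.

Finally, (10) and Lemma 2 iv show that $nW_c(r)\sim R$ and $nd_A(L_h)=\|r-\varepsilon\|^2\sim R$. □

**Proof of Lemma 1:** For real $\alpha_1,\alpha_2$, the vector $\alpha_1P_jm+\alpha_2P_j\varepsilon$ has the same length as $(\alpha_1\tau_j+\alpha_2\zeta_j,\alpha_2\nu_j)\in\mathbb R^2$. Hence

$$\Big|\|\alpha_1P_jm+\alpha_2P_j\varepsilon\|-(\alpha_1^2\tau_j^2+\alpha_2^2b_j)^{1/2}\Big|\le|\alpha_2|\Delta_j. \tag{11}$$

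We also use the elementary inequality, for nonzero vectors,

$$\left\|\frac{y}{\|y\|}-\frac{y'}{\|y'\|}\right\|\le\frac{2\|y-y'\|}{\|y'\|}. \tag{12}$$

i — Write $D=\operatorname{tr}S^2$. Each eigenvalue of $S$ on band $j$ is within $u_j^+-u_j^-\le2\omega_j$ of $1-u_j$. By (4),

$$\Big|\Big\{\sum b_j(1-u_j)^2\Big\}^{1/2}-\sqrt D\Big|\le2\eta\sqrt D .$$

This proves the second assertion and shows that $D\le4R$.

Let $\bar r=\sum u_jP_jY$. Since $P_j(\varepsilon-\bar r)=-u_jP_jm+(1-u_j)P_j\varepsilon$ and $|1-u_j|\le1$, inequality (11) gives $|\|\varepsilon-\bar r\|-\sqrt R|\le\Delta$.

The vectors $P_jr$ and $P_j\bar r$ have the same length $t$. If $t>0$, write them as $te$ and $te'$ with unit vectors $e,e'$. We have $\|P_jr/u_j^+-P_jY\|\le\omega_j\|P_jY\|$, so $\|e-e'\|\le2\omega_j$ by (12). For a nonzero vector $y$ and a unit vector $e$, expanding the squares shows that

$$\|y-te\|=\big\|\,\|y\|e-ty/\|y\|\,\big\|.$$

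Apply this with $y=P_j\varepsilon$ to both $e$ and $e'$. We obtain

$$\big|\|P_j(\varepsilon-r)\|-\|P_j(\varepsilon-\bar r)\|\big|\le2\omega_j\|P_j\varepsilon\|\le2\omega_j\sqrt{b_j}+2\Delta_j,$$

which is also true if $t=0$ or $P_j\varepsilon=0$. By Minkowski's inequality and (4),

$$\big|\|\varepsilon-r\|-\|\varepsilon-\bar r\|\big|\le2\eta\sqrt D+2\Delta\le4\eta\sqrt R+2\Delta .$$

This proves i.

ii and iii — The bound on $\|p-q\|$ follows from (11) with $\alpha_1=\alpha_2=u_j\le2$. Put $T=\sum b_j(1-u_j)$. By (4) and the Cauchy–Schwarz inequality,

$$|T|\le|\operatorname{tr}S|+2\sum b_j\omega_j\le3\eta\sqrt{nD}\le\min(3\eta n,\ 6\eta\sqrt{nR}).$$

From the definition of $R$,

$$\|q\|^2=n+R-2T=n(1-T/n)^2(1+z),\qquad z=\frac{R/n-T^2/n^2}{(1-T/n)^2}.$$

The bounds on $T$ show that $z\ge0$ and $z=(1+O(\eta))R/n$, and they give the rest of ii. Finally,

$$R'=2n-2\theta(n-T)=2n-2n(1+z)^{-1/2}.$$

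iv — We have $\|q\|\ge\sqrt n/2>2\Delta$, so $p\ne0$. The vectors $(\sqrt{b_j}s_j(r))_j$ and $(\sqrt{b_j}\theta v_j)_j$ are $\sqrt n\,p/\|p\|$ and $\sqrt n\,q/\|q\|$. By (12) their distance is at most $8\Delta$. Now use (3) and the Lipschitz bound in Lemma 2 iv. □

**Proof of Lemma 2:** We have $\rho(x,a)-\Phi_c(x)=2\{\min(x,c)-ax\}$. Part i follows from $\min(x,c)\le ax+(1-a)c$, and part ii from $ax\le\min(x,c)$.

Both sides of iii are affine in $a$, so it suffices to check the endpoints. At $a=0$ it reads $(c-x)_+\le c(1+x^2)$, which is clear. At $a=1$ it reads $(x-c)_+\le c(x-1)^2$. This holds because the quadratic $cy^2-y+c-1$, with $y=x-1$, has discriminant $1-4c(c-1)\le0$ for $c\ge c_*$.

For iv, $\sqrt{\Phi_c(x)}=|x-1|$ on $[0,c]$. On $[c,\infty)$ its derivative is $x(x^2+1-2c)^{-1/2}\le c/(c-1)$. The bound for $W_c$ follows from (3), (12) and the triangle inequality. □

## 4 Lower bounds: three models

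We now prove the lower bounds in Theorem 2. Each model has $M$ candidates and $M$ scenarios. The residuals have the same joint law in all scenarios, but in scenario $l$ only candidate $l$ is good.

Let $N=\lfloor\sqrt n\rfloor$, and let the errors be $\mathcal N(0,1)$. A scenario consists of step functions $a$ with values in $(0,1]$ and $u^1,\dots,u^M$ with values in $[0,2]$, defined on $[0,\infty)$. They all equal $1$ outside a bounded interval, and $a(0)=1$, $u^i(0)=0$. The matrix $I-S_i$ has eigenvalue $u^i(f/N)$ at frequency $f$.

In the real orthonormal Fourier basis, draw the coefficients of $m$ independently of one another and of the errors, with law $\mathcal N(0,a(f/N)^{-2}-1)$ at frequency $f$. Multiplying the coefficients of $Y$ by $a(f/N)$ gives a standard Gaussian vector $Z$. The coefficients of $r^i$ are those of $Z$ multiplied by $s^i(f/N)$, where $s^i=u^i/a$. Hence *the joint law of the residuals depends only on $s^1,\dots,s^M$.*

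The coefficients of $\varepsilon-r^i$ are independent centred Gaussian variables with variances $\rho(s^i(f/N),a(f/N))$. In our models these variances are bounded and vanish beyond frequency $O(N)$. By Chebyshev's inequality and convergence of Riemann sums,

$$\frac{nd_A(S_i)}{2N}\to\Lambda_i=\int_0^\infty\rho(s^i(t),a(t))\,dt\quad\text{in probability.} \tag{13}$$

Fix a small $\lambda\in(0,1)$.

**Model A (arbitrary smoothers).** Take $M=2$. On the two intervals $(0,1]$ and $(1,2]$, let $s^1$ take the values $(0,\sqrt2)$ and $s^2$ the values $(\sqrt2,0)$. Both equal $1$ beyond $2$. In scenario $l$, let $a=\lambda$ on $(l-1,l]$ and $a=1$ elsewhere, and put $u^i=as^i$. Then

$$\Lambda_l=1+(\sqrt2-1)^2=4-2\sqrt2,\qquad\Lambda_i=4-2\sqrt2\,\lambda\quad(i\ne l).$$

**Model B (positive semidefinite smoothers).** Take any $M\ge2$. Let $s^i=0$ on $(i-1,i]$ and $s^i=1$ elsewhere on $(0,\infty)$. Define $a$ and $u^i=as^i$ as in Model A. Then $0\le u^i\le1$, and

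$$\Lambda_l=1,\qquad\Lambda_i=3-2\lambda\quad(i\ne l).$$

**Model C (one kernel, two bandwidths).** Take $M=2$ and $\xi>1$. Let $\psi(0)=0$, let $\psi=1$ on $(1,\infty)$, and let $\psi=\lambda^k$ on $(\xi^{-k},\xi^{-k+1}]$ for $k\ge1$. Put

$$u^1(t)=\psi(t),\qquad u^2(t)=\psi(\xi t).$$

The two smoothers use the same nonincreasing transfer function $1-\psi$, at bandwidths $1/N$ and $\xi/N$. They satisfy $S_1\ge S_2\ge0$.

On $(0,1]$ we have $u^1=\lambda u^2$. Take $a=2^{-1/4}u^2$ there and $a=1$ elsewhere. Then $s^1=2^{1/4}\lambda$ and $s^2=2^{1/4}$ on $(0,1]$, whatever the value of $\xi$. As $\lambda\to0$ we have $\int_0^1u^2(t)\,dt\to1-1/\xi$, so

$$\Lambda_1\to1,\qquad\Lambda_2\to\sqrt2-1+2/\xi .$$

Scenario 1 takes $\xi$ close to $1$, and scenario 2 takes $\xi$ large.

| Model | Good candidate | Other candidates | Ratio |
|---|---|---|---|
| A | $4-2\sqrt2$ | $4$ | $2+\sqrt2$ |
| B | $1$ | $3$ | $3$ |
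| C, $\xi\downarrow1$ | $1$ | $1+\sqrt2$ | $1+\sqrt2$ |
| C, $\xi\to\infty$ | $\sqrt2-1$ | $1$ | $1+\sqrt2$ |

Table 1: *Limits of the losses $\Lambda_i$ as $\lambda\to0$.*

Given $\kappa$ below the ratio in Table 1, fix the parameters so that $\Lambda_i>\kappa\Lambda_l$ in every scenario $l$, for all $i\ne l$.

We check (A₂). Each $u^i$ jumps at positive points $t_k$ with $\sum t_k<\infty$. If $\omega_j\ne0$, then $B_j$ contains at least two frequencies and some $Nt_k$ lies between its endpoints. In that case $b_j\le4\delta f_j\le4\delta Nt_k$. Hence $\sum b_j\omega_j^2=O(\delta N)$. Also $\operatorname{tr}S_i^2\asymp N$ and $\operatorname{tr}S_i=O(N)$. So (4) holds with $\eta_n^2=O(\delta+N/n)$.

Now take any residual rule, possibly randomized. Its selection probabilities are the same in all scenarios. For each $n$, some index $l$ is therefore selected with probability at most $1/M$, and we use scenario $l$.

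By (13), there are $\pi_n\to0$ and events $E_n$ of probability at least $1-\pi_n^2$ on which every normalized loss is within $\pi_n$ of its limit. By Markov's inequality, the vectors $m$ with $\mathbb P(E_n^c\mid m)\le\pi_n$ have prior mass at least $1-\pi_n$. One of them, say $m_n$, satisfies

$$\mathbb P(l\text{ is selected}\mid m_n)\le\frac1{M(1-\pi_n)}.$$

Along the deterministic sequence $m_n$, the error $d^\star$ is of exact order $N/n$ with probability tending to one, so (A₃) holds. Moreover,

$$\liminf\mathbb P\{d_A(\hat S)>\kappa d^\star\}\ge1-1/M\ge1/2 .$$

This completes the proof of Theorem 2. □

In Model B the number $M$ is arbitrary, so a loss of almost a factor $3$ can be forced with probability as close to one as desired. In Model C the kernel differs between the two scenarios. The bound does not cover a criterion designed for one known kernel.

## 5 Appendix A: Technical Lemmas

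**Lemma 3** *Assume (A₁) and $\mathbb E|\varepsilon_1|^{4k}<\infty$ for an integer $k\ge1$. There is a constant $C_k$, depending only on $k$ and the error law, such that*

$$\mathbb E\Delta^{2k}\le C_kJ^k\qquad\text{and}\qquad\mathbb E\|G\varepsilon\|^{2k}\le C_k\|G\|_F^{2k}$$

*for every deterministic vector $m$ and matrix $G$. Here $\|\cdot\|_F$ is the Frobenius norm.*

**Proof:** The inequalities of Whittle (1960) give, for every vector $y$ and matrix $G$,

$$\mathbb E|\langle y,\varepsilon\rangle|^{2k}\le C\|y\|^{2k},\qquad\mathbb E|\varepsilon^{\top}G\varepsilon-\operatorname{tr}G|^{2k}\le C\|G\|_F^{2k}.$$

Since $\Delta_j\le2|\zeta_j|+|\varepsilon^\top P_j\varepsilon-b_j|/\sqrt{b_j}$, the moments $\mathbb E\Delta_j^{2k}$ are bounded. Apply Minkowski's inequality in $L^k$ to $\sum_j\Delta_j^2$ and to $\sum_i(G\varepsilon)_i^2$. □

**Lemma 4** *Under (A₄) there is a constant $C$ such that, for $C/n\le h\le1/2$, the matrix $S_h$ is an $\eta$-regular convolution smoother with $\eta=C\{\delta+(nh)^{-1/2}\}$, and $\operatorname{tr}S_h^2\asymp1/h$. As $nh\to\infty$, its least eigenvalue is at least $\inf\hat K-o(1)$.*

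**Proof:** Put $H=nh$. The weights are symmetric, nonnegative and sum to one, so the eigenvalues lie in $[-1,1]$. For $H$ large, the weights vanish when $|l|\ge H$ and satisfy

$$w_l\le C/H,\qquad|w_{l+1}-w_l|\le C/H^2,\qquad w_l\ge1/(CH)\ \text{ for }|l|\le L,$$

where $L\asymp H$ is a positive integer. Hence $\operatorname{tr}S_h=nw_0\le C/h$ and $\operatorname{tr}S_h^2=n\sum w_l^2\asymp1/h$. This gives the second condition in (4).

The eigenvalues of $I-S_h$ are the values at integers of

$$u(f)=\sum_lw_l(1-\cos lx),\qquad x=2\pi f/n\in[0,\pi].$$

If $Lx\le\pi$, then $1-\cos lx\ge2l^2x^2/\pi^2$ for $|l|\le L$. If $Lx>\pi$, the average of $\cos lx$ over $|l|\le L$ is at most $1/\{(2L+1)\sin(x/2)\}\le1/2$. Thus

$$u(f)\ge C^{-1}\min(1,f^2h^2).$$

We also have $|u'(f)|\le Cfh^2$.

Put $g_l=2\pi lw_l/n$. Then $|u'(f)|=|\sum g_le^{\mathrm ilx}|$ and $|g_{l+1}-g_l|\le C/(nH)$. Since $|1-e^{\mathrm ix}|\ge4f/n$, Parseval's identity gives

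$$\int_0^{n/2}f^2u'(f)^2\,df\le Cn^3\sum_l(g_{l+1}-g_l)^2\le C/h .$$

Splitting the integral at $f=1/h$, we conclude that $\int_0^{n/2}(fu'/u)^2\,df\le C/h$.

A band with a single frequency has $\omega_j=0$. Any other band spans an interval $I_j$ with $1\le|I_j|\le\delta f_j$ and $b_j\le4|I_j|$. For such a band, $\omega_j\le\log(u_j^+/u_j^-)\le\int_{I_j}|u'|/u$. By the Cauchy–Schwarz inequality,

$$\sum_jb_j\omega_j^2\le4\delta^2\int_0^{n/2}(fu'/u)^2\,df\le C\delta^2/h .$$

This is the first condition in (4).

Finally, by convergence of Riemann sums, $1-u(f)-\hat K(fh)\to0$ uniformly for bounded $fh$ as $H\to\infty$. Summation by parts gives $|1-u(f)|\le C/(fh)$. Since $\inf\hat K\le0$, the last assertion follows. □

**Lemma 5** *Assume (A₄) and (A₅). Let $h=h_n\in H_n$ and $\beta=L_hm-m$, and let $\Pi$ project onto the frequencies below $\log n$. If $m$ is affine, then $\beta=0$. Otherwise, with $\mu_2=\int x^2K(x)\,dx$,*

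$$\|\beta\|^2\sim\tfrac14\mu_2^2\|m''\|_2^2\,nh^4\qquad\text{and}\qquad\|(I-\Pi)\beta\|^2=o(nh^4).$$

**Proof:** The affine case holds because $L_h$ reproduces affine functions. In general, put $G(t)=\sum_{l>0}w_l(l/n-|t|)_+$. This function is supported on $[-h,h]$, with $0\le G\le h$ and $\int G\sim\mu_2h^2/2$. For $\varphi\in L^2[0,1]$, extended periodically, define

$$(\mathcal B\varphi)_i=\int G(t)\varphi(x_i+t)\,dt .$$

By the Cauchy–Schwarz inequality, $(\mathcal B\varphi)_i^2\le2h^3\int_{-h}^h\varphi(x_i+t)^2dt$. Hence $\|\mathcal B\varphi\|^2\le Cnh^4\|\varphi\|_2^2$.

Taylor's formula gives $\beta_i=(\mathcal Bm'')_i$ when $h\le x_i\le1-h$. At the $O(nh)$ other points, the properties of the local linear weights give $\beta_i^2\le Ch^3\int_{-h}^hm''(x_i+t)^2dt$. Therefore

$$\|\beta-\mathcal Bm''\|^2\le Cnh^4\int_{[0,2h]\cup[1-2h,1]}(m'')^2=o(nh^4).$$

If $\varphi$ is a fixed nonzero trigonometric polynomial, then $\Pi\mathcal B\varphi=\mathcal B\varphi$ for large $n$, and $\|\mathcal B\varphi\|^2\sim\frac14\mu_2^2\|\varphi\|_2^2\,nh^4$. Approximating $m''$ in $L^2$ by such polynomials proves both claims. □
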